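# Maximum flows with few paths in general networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a directed network with $n$ nodes, integer capacities and maximum flow value $F$, we want to send $F$ units of flow along as few paths as possible. On layered networks this is the Minimum Common Integer Partition Problem. Zhao, Zhang and Jiang asked how well it can be approximated in networks that need not be layered or acyclic. We give a polynomial-time $O(n^{3/4}\log F)$-approximation algorithm for all directed networks. For decomposing a given flow in an acyclic network, the ratio improves to $O(\sqrt n\log F)$. Both ratios are sublinear in $n$ when $F$ is polynomially bounded in $n$. If in addition the optimum is at least $n^{1+\varepsilon}$ for a fixed $\varepsilon>0$, we obtain a constant ratio.

*Keywords:* Network flow; Flow decomposition; Minimum Common Integer Partition; Approximation algorithm

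## 1. Introduction

Zhao, Zhang and Jiang [16] approached the *$k$-Minimum Common Integer Partition Problem* ($k$-MCIP) through the following network problem. Let $N=(s,t,V,A,c)$ be a directed network with $n$ nodes, $m$ arcs, integer capacities $c$ and maximum flow value $F$. Parallel arcs and cycles are allowed. A set of simple $s$–$t$ paths with positive integer weights is *good* if the weights respect the capacities and add up to $F$. The task is to find a good set of the minimum size, denoted by $opt$. When $N$ is a chain of $k$ bundles of parallel arcs, all of the same total capacity, this is $k$-MCIP. The paper [16] ends by asking for approximation algorithms in general networks, and that question is our subject.

As an example, join $s$ to a node $v$ by an arc of capacity $6$, and join $v$ to $t$ by four arcs of capacities $1,2,3,6$. One maximum flow needs three paths and another needs only one. In a general network, an algorithm must choose the flow as well as its decomposition.

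Chen et al. [5] introduced $k$-MCIP and proved it APX-hard. The asymptotic ratio was lowered to $0.6139k$ in [15] and to $0.5625k$ in [16]; see also [12]. Decomposing a given flow in an acyclic network is known as *Minimum Flow Decomposition* (MFD), and is strongly NP-hard [13]. It has an $O(\log F)$-approximation on width-stable graphs, which include the layered networks [4], and an approximation whose ratio depends on the parallel-width of the graph [8]. For general acyclic graphs, Grigorjew et al. [7] note that no ratio sublinear in the size of the graph is known. The algorithms in [2,10] use few paths, but may give up part of the flow value.

In this paper we give two deterministic polynomial-time algorithms. Both apply to every directed network and route exactly $F$ units. The first uses $O(opt^4\log F)$ paths. The second, for any positive integer $q$, uses at most

$$q\cdot opt+O\big(qn\lceil (F/n)^{1/(q+1)}\rceil\big)$$

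paths. For $q=1$ this gives $opt+O(\sqrt{nF})$, where neither exponent can be lowered unless $\mathrm P=\mathrm{NP}$.

Together the algorithms achieve the ratio $O(n^{3/4}\log F)$ in general networks. For MFD we obtain $O(\sqrt n\log F)$. When $F\le n^{O(1)}$, these are, to our knowledge, the first sublinear ratios for the two problems. Under the same bound on $F$, the ratio is constant whenever $opt\ge n^{1+\varepsilon}$. This covers MFD on every acyclic graph with at least $n^{3/2+\varepsilon}$ arcs and no parallel arcs.

The first algorithm is a form of capacity scaling [1] that never cancels flow. Its main ingredient is a polytope of partial flows that can be both rounded and extended. The second builds on known tools. Splitting weights into digits and keeping one flow per weight appears in an integer program of [7]. Rounding basic solutions of a configuration LP comes from bin packing [11]. Wang [14] recently used such LPs for concave-cost couplings, which correspond to layered networks.

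For background on network flows and on the ellipsoid method we refer to [1] and [9], respectively.

## 2. Preliminaries

Capacities are positive integers written in binary. We assume $F\ge2$, and we delete loops, arcs entering $s$ and arcs leaving $t$. Logarithms have base $2$ unless indicated otherwise. We write $x^+=\max(x,0)$, and operations on arc vectors are coordinatewise.

A *flow* is a nonnegative arc vector $g$ that is conserved at every node other than $s$ and $t$. Its value is $|g|$. It is *feasible* if $g\le c$, and *$\Delta$-integral* if all its entries are multiples of $\Delta$. A path is identified with its incidence vector.

A *cut* is a node set $Z$ with $s\in Z$ and $t\notin Z$. Let $\delta^+(Z)$ and $\delta^-(Z)$ be the sets of arcs leaving and entering $Z$. Every flow satisfies

$$g(\delta^+(Z))=|g|+g(\delta^-(Z)). \tag{1}$$

Besides the max-flow min-cut theorem, we use two standard facts [1].

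- If all capacities are multiples of $\Delta$, then some maximum flow is $\Delta$-integral.
- Every flow $g$ dominates a sum of weighted simple $s$–$t$ paths of total weight $|g|$, with no more paths than there are arcs in the support of $g$. If $g$ is $\Delta$-integral, the weights can be taken to be multiples of $\Delta$, so there are also at most $|g|/\Delta$ paths.

Both objects can be found in polynomial time. To *decompose* $g$ means to compute the paths in the second fact. In particular, $opt\le m$.

We call $N$ *saturated* if it is acyclic and $c$ is itself a flow. Then $c$ is the only maximum flow, and our problem is MFD. For layered networks, [16] also describes good sets as those that fill every arc. Such a set need not exist in a general network, so we use the maximum-flow definition given in the introduction of [16].

## 3. The scaling algorithm

We choose paths in decreasing order of weight and never revise a choice. By (1), flow that enters a cut wastes an equal amount of the capacity leaving it. A careless choice can therefore make the value $F$ unreachable, or force the remaining flow onto many thin arcs. The following definition guards against both dangers.

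**Definition 1.** For $M>0$, let

$$c_M=(c-M)^+,\qquad \sigma_M(Z)=c_M(\delta^+(Z))-F.$$

A flow $h$ is *$M$-safe* if $h\le c_M$ and

$$h(\delta^-(Z))\le \sigma_M(Z)^+\quad\text{for every cut }Z. \tag{2}$$

The zero flow is always safe, and an $M$-safe flow is $M'$-safe for $0<M'\le M$. The right side of (2) does not depend on $h$, so the $M$-safe flows form a polytope.

The algorithm takes a positive integer $p$ as a guess for $opt$.

**Algorithm SCALE** $(N,p)$

(1) Set $b=2(p+1)^2$, $J=\lceil\log_bF\rceil$ and $h=0$.

(2) For $\Delta=b^{J-1},b^{J-2},\ldots,1$, do the following.

- (a) Find a $2\Delta$-safe flow $y\ge h$ of maximum value.
- (b) Find a $\Delta$-integral maximum flow $z$ under the capacities $\Delta\lceil (y-h)/\Delta\rceil$.
- (c) Decompose $z$, keep the resulting paths, and replace $h$ by $h+z$.

(3) Find an integral maximum flow under the capacities $c-h$. Decompose it and keep the resulting paths.

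(4) Output all paths kept.

## 4. Analysis of the algorithm SCALE

We first check that step 2(a) can be carried out efficiently.

**Lemma 2.** *Given an $M$-safe flow $h$, an $M$-safe flow $y\ge h$ of maximum value can be found in polynomial time.*

**Proof.** By the ellipsoid method, it suffices to separate the inequalities (2) for a given flow $y\le c_M$. By (1),

$$\sigma_M(Z)-y(\delta^-(Z))=(c_M-y)(\delta^+(Z))+|y|-F. \tag{3}$$

Thus $Z$ violates (2) exactly when some arc $a$ with $y(a)>0$ enters $Z$ and the right side of (3) is negative. For each such arc, we minimize $(c_M-y)(\delta^+(Z))$ over the cuts that contain the head of $a$ but not its tail, if there are any. This is one minimum cut computation. □

Next we show that a safe flow can be extended even after every capacity has been lowered by up to $M$.

**Lemma 3.** *Let $h$ be $M$-safe. Suppose that capacities $d\ge c_M$ admit a flow of value $v$, where $|h|\le v\le F$. Then there is a flow $y$ with $h\le y\le d$ and $|y|=v$.*

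**Proof.** We have $d-h\ge0$, and every cut satisfies

$$(d-h)(\delta^+(Z))=d(\delta^+(Z))-|h|-h(\delta^-(Z)).$$

If $h(\delta^-(Z))=0$, this is at least $v-|h|$. Otherwise $h(\delta^-(Z))\le\sigma_M(Z)$, and the expression is at least

$$c_M(\delta^+(Z))-|h|-\sigma_M(Z)=F-|h|\ge v-|h|.$$

Hence the capacities $d-h$ admit a flow of value $v-|h|$. Add this flow to $h$. □

The following lemma is the heart of the analysis. It says that any safe flow can be brought close to the value $F$ while remaining safe at a smaller scale.

**Lemma 4.** *Let $p=opt$ and $K=(p+1)^2$. If $h$ is $KM$-safe, then there is an $M$-safe flow $y\ge h$ with $|y|\ge F-KM$.*

**Proof.** Let $P_1,\ldots,P_p$, with weights $w_1,\ldots,w_p$, be an optimal good set, and let $f=\sum_iw_iP_i$. For $x>0$, define

$$f_x=\sum_{i=1}^p(w_i-x)^+P_i,\qquad d_x=f_x+(c-f-x)^+.$$

Clearly $|f_x|\ge F-px$. We claim that

$$c_{(p+1)x}\le d_x\le c_x. \tag{4}$$

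The left inequality holds because $d_x\ge0$ and $f_x\ge f-px$. For the right inequality, consider an arc $a$. If $f_x(a)>0$, then $f_x(a)\le f(a)-x$, so $d_x(a)\le c(a)-x$. If $f_x(a)=0$, then $d_x(a)=(c(a)-f(a)-x)^+\le c_x(a)$.

Put $\tau=(p+1)M$, so that $|f_\tau|\ge F-KM$. If $|h|\ge|f_\tau|$, take $y=h$. Otherwise, note that $d_\tau\ge c_{KM}$ by (4), and that $d_\tau$ admits the flow $f_\tau$. Lemma 3 gives a flow $y$ with

$$h\le y\le d_\tau,\qquad |y|=|f_\tau|.$$

By (4), $y\le c_\tau\le c_M$. It remains to verify (2).

Fix a cut $Z$, and let $\nu_i$ be the number of arcs of $P_i$ that enter $Z$. Define $\alpha(x)=d_x(\delta^+(Z))-|f_x|$. By (1),

$$\alpha(x)=\sum_{i=1}^p\nu_i(w_i-x)^++\sum_{a\in\delta^+(Z)}(c(a)-f(a)-x)^+. \tag{5}$$

Applying (1) to $y$ gives $y(\delta^-(Z))\le\alpha(\tau)$. If $\alpha(\tau)=0$, then (2) holds.

Otherwise some term of (5) is positive at $x=\tau$. When $x$ is lowered from $\tau$ to $M$, that term grows by at least $\tau-M=pM$, and no term decreases. Hence $\alpha(M)\ge\alpha(\tau)+pM$. Using (4) once more,

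$$\sigma_M(Z)\ge d_M(\delta^+(Z))-F\ge\alpha(M)-pM\ge\alpha(\tau)\ge y(\delta^-(Z)).$$

Thus $y$ is $M$-safe. □

The rounding in step 2(b) uses up only half of the safety margin.

**Lemma 5.** *In step 2, the flow $h'=h+z$ is $\Delta$-safe, and $|h'|\ge|y|$.*

**Proof.** The capacities in step 2(b) admit the flow $y-h$, so $|h'|\ge|y|$. Outside the support of $y$, the flow $h'$ vanishes. On the support of $y$, we have $h'\le y+\Delta$ and $c_\Delta=c_{2\Delta}+\Delta$. Therefore

$$c_\Delta-h'\ge c_{2\Delta}-y\ge0$$

on every arc.

Now let $Z$ be a cut with $h'(\delta^-(Z))>0$. Then $y(\delta^-(Z))>0$, so $y(\delta^-(Z))\le\sigma_{2\Delta}(Z)$. By (3),

$$\sigma_\Delta(Z)-h'(\delta^-(Z))\ge\sigma_{2\Delta}(Z)-y(\delta^-(Z))\ge0.$$

This proves (2) for $h'$. □

**Theorem 6.** *In every network, a good set of size $O(opt^4\log F)$ can be found in polynomial time.*

**Proof.** Run **SCALE** for $p=1,\ldots,m$ and take the smallest output.

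Consider any run. By Lemma 5 and induction, the iteration for $\Delta$ starts with a $b\Delta$-safe flow $h$ and ends with a $\Delta$-safe one. In particular, $y=h$ is always admissible in step 2(a). After step 2, the flow $h$ is integral and $1$-safe. Lemma 3 with $d=c$ and $v=F$ shows that step 3 routes the remaining $F-|h|$ units. So the output is good. The running time is polynomial by Lemma 2, since each decomposition produces at most $m$ paths.

Now let $p=opt$. Apply Lemma 4 with $M=2\Delta$, for which $KM=b\Delta$. Together with Lemma 5, it shows that the iteration for $\Delta$ ends with

$$F-|h|\le b\Delta.$$

Each iteration therefore starts with $F-|h|\le b^2\Delta$; for the first iteration this follows from $F\le b^J$. Since $h+z$ is feasible, $|z|\le b^2\Delta$. Thus each iteration keeps at most $b^2$ paths, and step 3 keeps at most $b$. The total is at most $b^2J+b=O(opt^4\log F)$. □

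## 5. Rounding via a configuration LP

Theorem 6 is useful when $opt$ is small. We now give an algorithm for large $opt$. Fix a positive integer $q$ and, for this section, let

$$b=\max\big(2,\lceil(F/n)^{1/(q+1)}\rceil\big),\qquad D=\{ib^j:1\le i<b,\ 0\le j<q\}\cup\{b^q\}.$$

Then $|D|\le qb$ and $F/b^q\le nb$. Put $U=qm+nb$.

A *configuration* of an arc $a$ is a vector $C\in\{0,\ldots,U\}^D$ with $\sum_{w\in D}wC_w\le c(a)$. It records how many paths of each weight use $a$. Introduce a variable $x_{a,C}\ge0$ for each arc and each of its configurations, and write

$$g_w(a)=\sum_C C_w\,x_{a,C}.$$

Consider the LP

$$\min\sum_{w\in D}|g_w|\quad\text{s.t.}\quad\sum_Cx_{a,C}=1\ \ (a\in A),\qquad g_w\text{ is a flow}\ \ (w\in D),\qquad\sum_{w\in D}w|g_w|=F. \tag{6}$$

We call the conservation equations and the last equation the *linking equations*. Their number is $E=|D|(n-2)+1\le qnb$.

**Lemma 7.** *The LP (6) is feasible, and its value is at most $q\cdot opt+nb$. A basic optimal solution can be found in time polynomial in $q$, $b$ and the input size.*

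**Proof.** A positive integer $w$ is a sum of $\lfloor w/b^q\rfloor$ copies of $b^q$ and at most $q$ other elements of $D$. Split each path of an optimal good set accordingly. This gives at most

$$q\cdot opt+F/b^q\le q\cdot opt+nb\le U$$

paths with weights in $D$. They define an integral solution of (6).

To solve (6), it suffices to separate over its dual [9]. This amounts to maximizing a linear function over the configurations of an arc $a$, which we do by dynamic programming. Process the weights in decreasing order. While processing those at digit position $j$, keep as the state the remaining capacity divided by $b^j$ and rounded down. On moving to position $j-1$, a state $r$ becomes $br$ plus the digit of $c(a)$ at that position.

All weights at positions at most $j$, each taken $U$ times, add up to at most $Ub^{j+2}$. Thus states can be capped at $Ub^2$ without changing which continuations fit. There are polynomially many states and transitions. □

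The next lemma shows that an almost integral flow needs few extra paths, however long its paths are.

**Lemma 8.** *Let $g$ be a flow with $\varphi$ nonintegral entries. In polynomial time we can find at most $|g|$ simple $s$–$t$ paths of weight $1$, and at most $3\varphi$ further weighted simple $s$–$t$ paths, whose sum has value $|g|$ and is at most $g$.*

**Proof.** Write the integer vector $\lfloor g\rfloor$ as a sum of unit cycles and unit directed paths from nodes of positive net outflow to nodes of negative net outflow [1]. The number of these paths with an endpoint at a node is the absolute value of its net outflow.

At a node other than $s$ and $t$, the net outflow of $\lfloor g\rfloor$ is the negative of that of $g-\lfloor g\rfloor$. The absolute net outflows at these nodes therefore add up to at most $2\varphi$. Hence all but at most $2\varphi$ of the unit paths run from $s$ to $t$. Keep the ones that do, of which there are at most $|g|$, and discard the cycles.

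What remains of $g$ is a flow made of at most $2\varphi$ unit paths and $\varphi$ fractional arcs. Regard each of these as a single arc between its endpoints. This gives a flow of the same value on at most $3\varphi$ auxiliary arcs. Decompose it, expand each resulting path into a walk in $N$, and delete the cycles of each walk. □

**Algorithm ROUND** $(N,q)$

(1) If $b>m$, decompose an integral maximum flow, output the paths and stop. Otherwise find a basic optimal solution of (6). Call an arc *mixed* if it uses more than one configuration.

(2) Keep $g_w(a)$ fixed on all other arcs. On mixed arcs, let each $g_w(a)$ vary between the floor and the ceiling of its present value. Impose the linking equations, and impose $\sum_w wg_w(a)\le c(a)$ for each mixed arc. Find a vertex of this polytope that minimizes $\sum_w|g_w|$.

(3) Apply Lemma 8 to each $g_w$, and multiply the resulting weights by $w$.

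(4) Round all weights down to integers, and drop paths of weight zero. Find and decompose an integral maximum flow under the remaining capacities. Output all paths.

**Theorem 9.** *For every network and every positive integer $q$, the algorithm **ROUND** finds a good set of size at most $q\cdot opt+13qnb$, in time polynomial in $q$ and the input size.*

**Proof.** If $b>m$, the output has at most $m<nb$ paths. Assume $b\le m$. The running time then follows from Lemma 7.

A basic solution of (6) has at most $m+E$ positive variables. Every arc has at least one, so at most $E$ arcs are mixed. On all other arcs the numbers $g_w(a)$ are integers and respect the capacity.

The polytope in step 2 contains the present solution, so this step does not increase the objective. Apart from the integer bounds on the variables, it has at most $2E$ constraints. A vertex thus has at most $2E$ nonintegral coordinates.

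The paths of step 3 respect the capacities and have total weight $\sum_ww|g_w|=F$. There are at most $\sum_w|g_w|+6E$ of them, and at most $6E$ have nonintegral weights. Rounding down therefore loses an integer amount of at most $6E$.

The remaining capacities are integers, and they admit the flow that was just removed. Hence step 4 restores the value $F$ with at most $6E$ further paths. By Lemma 7, the total is at most

$$q\cdot opt+nb+12E\le q\cdot opt+13qnb.\qquad\square$$

For $q=\lceil\log F\rceil$ we have $b=2$, and the number of paths is at most

$$(opt+26n)\lceil\log F\rceil. \tag{7}$$

For $q=1$ it is at most $opt+26\sqrt{nF}$. Indeed, $b\le2\sqrt{F/n}$ when $F\ge n$, and when $F<n$ every good set has at most $F\le\sqrt{nF}$ paths.

Both exponents in the last bound are best possible. We show this by padding the reduction from 3-Partition in [13]. Labels of Behrend type are used for a similar purpose in [14].

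**Proposition 10.** *Let $0<\varepsilon<1/2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees $opt+O(F^{1/2-\varepsilon})$ paths on saturated networks with three nodes, or $opt+O(n^{1/2-\varepsilon}F^{1/2})$ paths on all saturated networks.*

**Proof.** In 3-Partition we are given integers $a_1,\ldots,a_{3\ell}\in(B/4,B/2)$ with sum $\ell B$. We must decide whether they can be divided into triples of sum $B$. This is NP-hard even with unary input [6]. Put $R=(\ell B)^{\lceil1/\varepsilon\rceil}$, which we may assume to be large.

Behrend's sphere construction [3], with digits below one third of the base, gives in time polynomial in $R$ a set $Y\subseteq\{1,\ldots,R\}$ with two properties. Its size is at least $R^{1-\varepsilon}$, and $y_1+y_2+y_3=3y$ holds in $Y$ only when $y_1=y_2=y_3=y$.

Build a two-layer network. For each label $y\in Y$, the first layer has $3\ell$ *items*, which are arcs of capacities $a_i+2B(10R+y)$. The second layer has $\ell$ *bins* with this label, which are arcs of capacity $B+6B(10R+y)$. In a yes-instance, $opt=3\ell|Y|$.

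Item capacities lie between $20BR$ and $23BR$, and bin capacities lie between $60BR$ and $67BR$. So a bin filled by unsplit items contains exactly three. Reducing modulo $2B$ shows that their numbers $a_i$ add up to $B$. By the choice of $Y$, all three then have the label of the bin.

In a no-instance, each label must therefore have a bin containing a proper fragment of an item. There are at least $|Y|$ fragments, and each split item has at least two. Hence $opt\ge3\ell|Y|+|Y|/2$. Since $F\le67\ell BR^2$, we have $F^{1/2-\varepsilon}=o(|Y|)$. This proves the first claim.

For the second claim, take $R$ copies of the two-layer network with items $a_i$ and $\ell$ bins of capacity $B$, sharing only $s$ and $t$. The optimum is $3\ell R$ in a yes-instance and at least $3\ell R+R$ otherwise. Here $n=R+2$ and $F=\ell BR$, so $n^{1/2-\varepsilon}F^{1/2}=o(R)$. □

## 6. The approximation ratios

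Combining the two algorithms gives our main result.

**Theorem 11.** *There is a deterministic polynomial-time $O(n^{3/4}\log F)$-approximation algorithm for finding a minimum good set of paths in an arbitrary directed network.*

**Proof.** Take the smaller of the good sets given by Theorem 6 and by (7). If $opt\le n^{1/4}$, the first has ratio $O(opt^3\log F)=O(n^{3/4}\log F)$. Otherwise the second has ratio at most $(1+26n^{3/4})\lceil\log F\rceil$. □

In a saturated network the flow is already known, and a simpler scaling argument gives a better bound.

**Theorem 12.** *There is a deterministic polynomial-time $O(\sqrt n\log F)$-approximation algorithm for Minimum Flow Decomposition in acyclic networks.*

**Proof.** For a guess $p\in\{1,\ldots,m\}$, put $b=2p$ and $h_0=c$. For $j\ge1$, let $h_j$ be a $b^j$-integral flow of maximum value subject to $h_j\le h_{j-1}$. We reach $h_j=0$ once $b^j>F$. Decomposing all the differences $h_{j-1}-h_j$ gives a good set.

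Let $p=opt$ and $L_j=F-|h_j|$. We show by induction that $L_j\le b^{j+1}$, starting from $L_0=0$. The flow $c-h_{j-1}$ has value $L_{j-1}$. As the network is acyclic, this flow is at most $L_{j-1}$ on every arc.

Replace each weight $w$ of an optimal good set by $(w-L_{j-1})^+$, and round it down to a multiple of $b^j$. On any arc that still carries flow, the load is at most $c(a)-L_{j-1}\le h_{j-1}(a)$. The resulting flow is thus a candidate for $h_j$, and

$$L_j\le p(L_{j-1}+b^j)\le2pb^j=b^{j+1}.$$

Each difference $h_{j-1}-h_j$ is $b^{j-1}$-integral and has value at most $b^{j+1}$. It contributes at most $b^2$ paths, so there are $O(opt^2\log F)$ paths in all. Take the best output over all guesses, and compare it with the one from (7). The former has the required ratio when $opt\le\sqrt n$, and the latter has it otherwise. □

**Corollary 13.** *On networks with $opt\ge2n$, the ratio $27\lceil\log F/\log(opt/n)\rceil$ can be achieved in polynomial time. In particular, for fixed $\varepsilon,\gamma>0$, there is a constant-ratio algorithm for networks with $F\le n^\gamma$ in either of the following cases:*

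*(i) $opt\ge n^{1+\varepsilon}$;*

*(ii) the network is saturated, has no parallel arcs, and has $m\ge n^{3/2+\varepsilon}$.*

**Proof.** Run **ROUND** for all $q\le\lceil\log F\rceil$ and take the smallest output. For $q=\lceil\log F/\log(opt/n)\rceil$, the base in Theorem 9 satisfies $b\le\lceil opt/n\rceil\le2\,opt/n$. This gives at most $27q\cdot opt$ paths. Case (i) follows for large $n$. For bounded $n$, the value $F$ is bounded, and so is the size of every good set.

In case (ii), number the nodes in topological order, and give the arc $(i,j)$ length $j-i$. Fewer than $n$ arcs have any given length. So at least $m/2$ arcs have length greater than $m/(2n)$. The paths of a good set cover every arc, and each has length less than $n$. Hence

$$opt\ge\frac{m^2}{4n^2}\ge\frac{n^{1+2\varepsilon}}4,$$

and case (i) applies for large $n$. □

For $k$-MCIP we have $n=k+1$, the value $F$ is the common sum, and $opt$ is at least the cardinality $\mu$ of the largest multiset. For fixed $q$, Theorem 9 therefore gives the ratio $q+o(1)$ whenever $F/k=o((\mu/k)^{q+1})$.

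## 7. Concluding remarks

We have given approximation algorithms for the general network problem posed in [16]. They also apply when a prescribed integer demand below $F$ is to be routed: add a new source, joined to $s$ by an arc whose capacity is the demand.

Our bounds depend on $F$. The general ratio is sublinear in $n$ only when $\log F=o(n^{1/4})$, and we do not improve the ratio $0.5625k$ for $k$-MCIP with unrestricted integers. We also have no matching lower bounds for Theorems 11 and 12. Replacing $opt^4$ by $opt^2$ in Theorem 6 would extend the ratio $O(\sqrt n\log F)$ to all networks.
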